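\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newtheorem*{ftheorem}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\indi}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tF}{\tilde F}

\begin{document}

\title{Sharp transfer bounds for polynomial statistics\\ in rejective sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rejective sampling is a natural model for random sets of fixed size, but most probabilistic tools need the independence of Poisson sampling. We show that for polynomial statistics the two models are interchangeable. Every polynomial of degree $d$ in the inclusion indicators, with coefficients in any vector space, has a harmonic version which agrees with it on all samples of the correct size. Every even convex functional of the polynomial under rejective sampling is given by the harmonic version under Poisson sampling, up to the effect of a dilation by $1+O(d^2/\sqrt q)$, where $q$ is the variance of the Poisson sample size. There is no condition on the weights or the dimension, and the order of the error is optimal. For second moments and scalar distributions the degree can be as large as $o(\sqrt q)$. This extends H\'ajek's approximation to matrices of inclusion probabilities of growing order, and the invariance principle of Filmus and Mossel to arbitrary weights. Without the harmonic correction, positive semi-definite polynomials transfer at the cost of a factor of order $\sqrt{1+\min(d,q)}$, which is optimal for every weight vector. We illustrate the bounds on random subdictionaries.
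\end{abstract}

\section{Introduction}
This paper asks when a calculation made for Poisson sampling remains valid for rejective sampling. In Poisson sampling each index $i\in[K]=\{1,\ldots,K\}$ enters the sample independently with probability $p_i\in(0,1)$. Rejective sampling is the same experiment conditioned on the sample having its expected size $n=\sum_i p_i$, which we assume to be an integer. We write $\E$ and $\E_n$ for the two expectations and $q=\sum_i p_i(1-p_i)$ for the variance of the Poisson sample size. Our statistics are polynomials in the indicator vector of the sample, whose coefficients may be numbers, matrices or elements of any other real vector space. In short, the answer is as follows.

\begin{ftheorem}
Every polynomial $F$ of degree at most $d$ agrees on all samples of size $n$ with a polynomial $\tF$ of degree at most $d$ such that, for every norm and every $r\geq1$,
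\begin{align*}
\big|\,\E_n\|F\|^r-\E\|\tF\|^r\,\big|\leq 240\cdot\frac{rd^2}{\sqrt q}\cdot\E\|\tF\|^r .
\end{align*}
If the values of $F$ on $\{0,1\}^K$ are positive semi-definite matrices, then in the semi-definite order
\begin{align*}
\E_n F\preceq 10\sqrt{d+1}\cdot\E F .
\end{align*}
The orders $rd^2/\sqrt q$ and $\sqrt d$ are optimal for $rd^2\leq\sqrt q$ and $d\leq q$ respectively.
\end{ftheorem}

Ruetz and Schnass, \cite{rs22}, found rejective counterparts to several Poisson identities of degree at most three and suggested that this is a widespread phenomenon. The theorem above provides a general transfer principle of this kind, valid in every degree and every norm. It also shows that, to leading order, nothing is lost in either direction.

We first explain where such polynomials come from and fix the notation. Section~\ref{sec_main} contains the full statements, their relation to earlier work and a toy application, and Section~\ref{sec_proofs} the proofs. The examples showing optimality are in Appendix~\ref{sec_sharp}, and Appendix~\ref{sec_other} treats two other sampling designs.

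\subsection{Motivation and sampling model}
Consider signals that are sparse in a dictionary $\Phi$ with $K$ normalised atoms. Let $x\in\{0,1\}^K$ be the indicator vector of the support, $D_x$ the diagonal matrix with $x$ on the diagonal and $H=\Phi^t\Phi-\mathbb I$ the hollow Gram matrix. Average case analysis of sparse approximation rests on the operator norm of $D_xHD_x$, a polynomial of degree two in $x$, \cite{tr08,rs21}. In dictionary learning one expands a pseudo-inverse into a Neumann series and meets the products $(D_xH)^kD_x$ for all $k$ at once, \cite{rs22}, so the dependence of constants on the degree matters. In survey sampling, Horvitz--Thompson estimators have degree one and $U$-statistics have higher degree, and uniform error bounds for families of them are bounds in a supremum norm.

Let $\delta\in\{0,1\}^K$ have independent entries with $\P(\delta_i=1)=p_i$. We regard functions on $\{0,1\}^K$ as random variables by evaluating them at $\delta$, and set
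\begin{align*}
v_i=p_i(1-p_i),\qquad \xi_i(x)=x_i-p_i,\qquad N(x)=\sum_i x_i,\qquad X=N-n=\sum_i\xi_i .
\end{align*}
For $0\leq k\leq K$ let $\P_k=\P(\,\cdot\mid N=k)$, with expectation $\E_k$ and inclusion probabilities $\pi_L(k)=\E_k\prod_{i\in L}\delta_i$. Rejective sampling is $\P_n$. The normalisation $\sum_i p_i=n$ is no restriction, since multiplying all odds $p_i/(1-p_i)$ by the same number does not change $\P_n$.

There are two standard ways to pass from $\P$ to $\P_n$. For any $\psi\geq0$ we have $\E_n\psi\leq\E\psi/\P(N=n)$, which loses a factor of order $\sqrt q$. If $\psi$ is also monotone, only a factor $2$ is lost, \cite{rs21}. Both are upper bounds only. Any two-sided statement must deal with the statistic $X$, which has variance $q$ under $\P$ and vanishes under $\P_n$.

To remove this obstacle we need one definition. A function $F$ from $\{0,1\}^K$ to a real vector space $W$ has a unique expansion $F=\sum_{L}a_L\,\xi_L$, where $\xi_L=\prod_{i\in L}\xi_i$. It has \emph{degree at most $d$} if $a_L=0$ for $|L|>d$, and throughout $d\geq1$. We write $\partial_iF$ for the difference between the values of $F$ with $x_i$ set to $1$ and with $x_i$ set to $0$, and call $F$ \emph{harmonic} if
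\begin{align*}
QF:=\sum_i v_i\,\partial_iF=0 .
\end{align*}
Increasing all odds by a common factor moves $p$ in the direction $v$. So harmonic polynomials are those that do not react to a change of the sample size in first order.

\section{Main results}\label{sec_main}
Under rejective sampling one can always assume that a polynomial is harmonic.

\begin{lemma}[Harmonic representative]\label{lem_harm}
For every $F$ of degree at most $d$ there is a harmonic $\tF$ of degree at most $d$ with $\tF(x)=F(x)$ whenever $N(x)=n$.
\end{lemma}

We call such an $\tF$ a harmonic representative of $F$. The proof constructs one by $d$ orthogonal projections. For equal weights the lemma is due to Dunkl, see \cite[Theorem~3.6]{fm19}. For $F=a_0+\sum_i\xi_ia_i$ it gives
\begin{align}\label{eq_linear}
\tF=a_0+\sum_i\xi_i\,(a_i-\bar a)\qquad\mbox{with}\qquad\bar a=\frac1q\sum_i v_ia_i ,
\end{align}
which is the regression residual on which H\'ajek built the asymptotic theory of scalar linear statistics, \cite{ha64}. Our main result shows that $\tF$ plays the same role in every degree and dimension.

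\begin{theorem}[Convex, semi-definite \& Wasserstein bounds]\label{th_main}
Let $F:\{0,1\}^K\to W$ have degree at most $d$, let $\tF$ be a harmonic representative and set $\eps=240\,d^2/\sqrt q$ and $\eta=d/\sqrt q$. Then for every even convex function $\varphi:W\to\R$ we have
\begin{align}\label{main_a}
\big|\,\E_n\varphi(F)-\E\varphi(\tF)\,\big|\leq\E\varphi\big((1+\eps)\tF\big)-\E\varphi(\tF),\tag{a}
\end{align}
and in particular $\E_n\varphi(F)\leq\E\varphi((1+\eps)\tF)$. If $W$ is a space of column vectors, then
\begin{align}\label{main_b}
(1-90\eta)\cdot\E[\tF\tF^t]\preceq\E_n[FF^t]\preceq(1+90\eta)\cdot\E[\tF\tF^t].\tag{b}
\end{align}
If $W=\R$, then for every $1$-Lipschitz function $f:\R\to\R$, with the variance taken under $\P$,
\begin{align}\label{main_c}
\big|\,\E_nf(F)-\E f(\tF)\,\big|\leq(4\sqrt\eta+34\eta)\cdot\operatorname{Var}(\tF)^{1/2}.\tag{c}
\end{align}
\end{theorem}

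Note that by \eqref{main_b} the harmonic representative is unique as soon as $90\eta<1$.

The closest earlier result is the invariance principle of Filmus and Mossel, \cite{fm19}, which followed \cite{fkmw18}. For equal weights they showed that real-valued harmonic polynomials of degree $o(\sqrt q)$ have asymptotically the same second moments and distribution under $\P_n$ and $\P$. Their proof uses the action of the symmetric group, which is not available here. Parts \eqref{main_b} and \eqref{main_c} give the same range of degrees for arbitrary weights. Thus any limit law for the standardised $\tF$, Gaussian or not, also holds for $F$ under rejective sampling.

Part \eqref{main_a} seems to be new even for equal weights. It is in the spirit of Hoeffding's comparison of linear statistics in uniform sampling with and without replacement, \cite{ho63}. For unequal weights, Bertail and Cl\'emen\c{c}on, \cite{bc19}, proved Bernstein inequalities for scalar linear statistics with the variance of \eqref{eq_linear}. Adamczak and Polaczyk, \cite{ap23}, proved concentration inequalities that cover polynomials and matrices. These are upper bounds up to constants. By \eqref{main_a}, any bound for independent variables that is derived from an even convex function, such as a moment or $\operatorname{tr}\cosh$, carries over with the reduced variance and with its constants affected only by the dilation $1+\eps$.

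To read \eqref{main_b} as a statement on inclusion probabilities, let $F$ list all monomials $\prod_{i\in L}x_i$ with $1\leq|L|\leq d$. Then
\begin{align*}
\E_n[FF^t]=\Sigma_n^{(d)}:=\big(\pi_{L\cup M}(n)\big)_{1\leq|L|,|M|\leq d}\,,
\end{align*}
and \eqref{main_b} determines this matrix up to a relative error $90\eta$ in every direction. For $d=1$ the approximating matrix is $pp^t+D_v-vv^t/q$, which is H\'ajek's formula. In this case bounds with better constants are known in terms of $\pi$: an upper bound is in \cite{rs22} and a sharp lower bound in \cite{cc26}. For higher fixed orders there are entrywise expansions, \cite{blr12}, but these do not give relative bounds for quadratic forms with cancellations.

For norms we get the following consequences. The first can be used without computing $\tF$, and applied to $\tF$ it gives the bound in the introduction.

\begin{corollary}[Moments and tails of norms]\label{cor_norm}
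Let $F$ have degree at most $d$ and values in a normed space. For all $r\geq1$ we have, with $0^0=1$,
\begin{align}\label{eq_moments}
\big|\,\E_n\|F\|^r-\E\|F\|^r\,\big|\leq\frac{r}{\sqrt q}\Big(240\,d^2\,\E\|F\|^r+24\,\E\big[\|F\|^{r-1}\|QF\|\big]\Big).
\end{align}
Further, for $t\geq h>0$ and $\tF,\eps$ as in Theorem~\ref{th_main},
\begin{align*}
\P(\|\tF\|>t+h)-\frac{2\eps}{h}\,\E\|\tF\|\leq\P_n(\|F\|>t)\leq\P(\|\tF\|>t-h)+\frac{2\eps}{h}\,\E\|\tF\|.
\end{align*}
\end{corollary}

We have not optimised the numerical constants, and the lower bounds above are informative only for large $q$. The next result is useful for all $q$ and needs no correction of $F$.

\begin{theorem}[Semi-definite bound without correction]\label{th_psd}
Let $F$ have degree at most $d$ and let $F(x)$ be a positive semi-definite (p.s.d.) matrix for all $x\in\{0,1\}^K$. Then
\begin{align*}
\E_nF\preceq\sqrt{1+12\min(q,\,8d+5)}\cdot\E F\preceq10\sqrt{d+1}\cdot\E F .
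\end{align*}
\end{theorem}

In particular $\Sigma_n^{(d)}$ is dominated by $10\sqrt{2d+1}$ times the matrix with entries $\prod_{i\in L\cup M}p_i$. So for polynomials the usual price of conditioning, $\sqrt q$, can be replaced by $\sqrt d$. For fair coins the same order appears, in dual form, in the study of $d$-wise independent distributions, \cite{bgp12}. We next record in which sense the bounds are best possible.

\begin{proposition}[Optimality]\label{prop_sharp}
There is an absolute constant $c>0$ such that the following holds.
\begin{enumerate}
\item[(i)] For $K=2n$, $p_i=1/2$ and every $d$ there is a harmonic $F$ of degree at most $d$, whose values are diagonal matrices, such that in the operator norm and for all $r\geq1$
\begin{align*}
\E_n\|F\|^r=1\qquad\mbox{and}\qquad\E\|F\|^r\leq1-c\min(1,rd^2/\sqrt q).
\end{align*}
Moreover $\E\|F\|\to0$ if $q\to\infty$ and $d^2/\sqrt q\to\infty$.
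\item[(ii)] For $K=4n$ and $p_i=1/4$ there are real harmonic $F$ of degree $d$ with $\E_nF^2/\E F^2\to e^{-\lambda^2/8}$ if $q\to\infty$ and $d/\sqrt q\to\lambda<\infty$.
\item[(iii)] For every weight vector and every $d$ there is a non-zero $F\geq0$ of degree at most $d$ with $\E_nF\geq c\sqrt{1+\min(d,q)}\cdot\E F$.
\end{enumerate}
\end{proposition}

Hence there are two different thresholds for a lossless transfer of harmonic polynomials. For second moments it is possible exactly for $d=o(q^{1/2})$, while for general norms, and already for the operator norm, it is possible exactly for $d=o(q^{1/4})$. We do not claim that the rates in \eqref{main_b} and \eqref{main_c} are optimal.

\begin{example}[Toy application to random subdictionaries]
Let $H$ have zero diagonal and $F(x)=D_xHD_x$, so that $QF=D_vHD_x+D_xHD_v$. Let $A$ be a uniformly random subset of $[K]$, independent of $\delta$. Then
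\begin{align*}
D_pHD_\delta=4\,\E_A\big[D_AD_pHD_\delta D_{A^c}\big]\quad\mbox{and}\quad D_AD_pHD_\delta D_{A^c}=\E\big[D_AFD_{A^c}\mid A,\delta_{A^c}\big],
\end{align*}
where $D_A$ is the coordinate projection onto $A$. By Jensen's inequality $\E\|D_pHD_\delta\|^r\leq4^r\,\E\|F\|^r$ in the operator norm. The same holds for $D_\delta HD_p$, and $v_i\leq p_i$, so $\E\|QF\|^r\leq8^r\,\E\|F\|^r$. Now \eqref{eq_moments} and H\"older's inequality yield
\begin{align*}
\E_n\|D_\delta HD_\delta\|^r=\big(1+O(r/\sqrt q)\big)\cdot\E\|D_\delta HD_\delta\|^r
\end{align*}
with an absolute implied constant. So for every dictionary and all weights, random subdictionaries are to leading order equally well conditioned in the two models. For the terms $G_k=(D_xH)^kD_x$ of the Neumann series, $G_kG_k^t$ has degree at most $2k+1$, and Theorem~\ref{th_psd} gives
\begin{align*}
\E_n[G_kG_k^t]\preceq10\sqrt{2k+2}\cdot\E[G_kG_k^t].
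\end{align*}
The case $k=1$ is the third order matrix studied in \cite{rs22}. Since the factor grows only like $\sqrt k$, a geometric rate of decay in the Poisson model is inherited by the rejective model for every $n$.
\end{example}

\section{Proof of main results}\label{sec_proofs}
We begin with the construction of $\tF$.

\begin{proof}[Proof of Lemma~\ref{lem_harm}]
Working in a basis of the span of the coefficients, we may assume $W=\R$. The $\xi_L$ are orthogonal in $L^2(\P)$ with $\E\xi_L^2=\prod_{i\in L}v_i$. Let $\mathcal H_k$ be the span of those with $|L|=k$. We have $Q\xi_L=\sum_{i\in L}v_i\,\xi_{L\setminus\{i\}}$, so $Q$ maps $\mathcal H_k$ to $\mathcal H_{k-1}$ and its adjoint is given by $Q^*\xi_L=\sum_{i\notin L}\xi_{L\cup\{i\}}$. The component of $F$ in $\mathcal H_d$ can therefore be written as $F_d+Q^*G$ with $F_d\in\mathcal H_d$, $QF_d=0$ and $G\in\mathcal H_{d-1}$. Since $\xi_i^2=v_i+(1-2p_i)\xi_i$, the function $XG-Q^*G$ has degree at most $d-1$, and hence so has $F-F_d-XG$. As $XG$ vanishes for $N=n$ and constants are harmonic, the claim follows by induction on the degree.
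\end{proof}

The proof of Theorem~\ref{th_main} rests on three auxiliary lemmas. The first compares $\E_n\psi$ and $\E\psi$ for an arbitrary function $\psi$, at the price of two error terms, and the other two bound these terms when $\psi=\varphi(F)$. We use three known facts about independent Bernoulli variables.
\begin{itemize}
\item The integer mean $n$ is a median of $N$, that is, $\P(N>n)\leq1/2$ and $\P(N<n)\leq1/2$, \cite{js68}.
\item It is also a mode of $N$, that is, $\P(N=k)\leq\P(N=n)$ for all $k$, \cite{da64}.
\item Each $\pi_i(k)$ is non-decreasing in $k$, see \cite[Appendix~B]{rs22} for an elementary proof.
\end{itemize}
With $e_i$ the standard basis vectors, define operators that add and remove one index,
\begin{align*}
U_+\psi(x)=\sum_{i:x_i=0}p_i\big(\psi(x+e_i)-\psi(x)\big),\qquad U_-\psi(x)=\sum_{i:x_i=1}(1-p_i)\big(\psi(x-e_i)-\psi(x)\big).
\end{align*}
Their total rates $u=\sum_ip_i(1-x_i)$ and $w=\sum_i(1-p_i)x_i$ satisfy $w-u=X$ and
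\begin{align}\label{eq_s}
s:=u+w=\sum_i|\xi_i|=2q+Y,\qquad\mbox{where}\qquad Y=\sum_i(1-2p_i)\,\xi_i .
\end{align}
Because $|\xi_i|\geq v_i$, we have $s\geq\max(q,|X|)$ at \emph{every} point of $\{0,1\}^K$. This is the reason why no condition on the weights is needed.

\begin{lemma}\label{lem_scalar}
Let $\Xi=11+(4X^2+Y^2)/s$. For every $\psi:\{0,1\}^K\to\R$ we have
\begin{align*}
|\E_n\psi-\E\psi|\leq\frac1{\sqrt q}\Big(8\,\E|U_+\psi|+\E\big[|\psi|\,\Xi\big]\Big).
\end{align*}
\end{lemma}

\begin{proof}
We first solve a Stein equation for the law of $N$, as one does for birth and death processes, cp.\ \cite{bx01}. We then correct for the fact that the rates $u,w$ are not functions of $N$.

If $x_i=0$, then $p_i\,\P(\delta=x)=(1-p_i)\,\P(\delta=x+e_i)$. Therefore for every function $\chi$
\begin{align}\label{eq_adjoint}
\E[\chi\,U_+\psi]=\E[\psi\,U_+^*\chi],\qquad\mbox{where}\qquad U_+^*\chi(x)=\sum_{i:x_i=1}(1-p_i)\chi(x-e_i)-u(x)\chi(x).
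\end{align}
Abbreviate $b_k=\P(N=k)$, $u_k=\E_ku$, $w_k=\E_kw$ and $s_k=\E_ks$. The same relation gives $b_ku_k=b_{k+1}w_{k+1}$. Together with $w_k=u_k+k-n$ and $u_K=0$ this leads to
\begin{align}\label{eq_flux}
b_ku_k=\E[X\indi_{N>k}]=\E[-X\indi_{N\leq k}].
\end{align}
Set $g_{-1}=g_K=0$ and $g_k=(\indi_{k\geq n}-\P(N\leq k))/(b_ku_k)$ for $0\leq k<K$. Then for $0\leq k\leq K$ we have $b_k(u_kg_k-w_kg_{k-1})=\indi_{k=n}-b_k$, so
\begin{align}\label{eq_stein}
\E_n\psi-\E\psi=\E\big[\psi\,(u_Ng_N-w_Ng_{N-1})\big].
\end{align}
By \eqref{eq_flux}, $1/|g_k|$ equals $\E[X\mid N>k]$ for $n\leq k<K$ and $\E[-X\mid N\leq k]$ for $0\leq k<n$. These numbers are at least $1$, and they are smallest for $k=n$ and $k=n-1$ respectively. Since $\E[X\indi_{N>n}]=\E[-X\indi_{N<n}]=\E|X|/2$ and $n$ is a median, they are also at least $\E|X|$. For $q\geq1$ we have $\E X^4\leq3q^2+q\leq4q^2$, so H\"older's inequality $q^3\leq(\E|X|)^2\,\E X^4$ gives $\E|X|\geq\sqrt q/2$. For all $q$ we conclude that
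\begin{align}\label{eq_g}
\|g\|_\infty\leq2/\sqrt q .
\end{align}

The correction is the factor $\gamma=s_N/s$. The numbers $\pi_i(k)-\pi_i(k-1)$ are non-negative and sum to one, so \eqref{eq_s} implies $|s_k-s_{k-1}|\leq1$. As $\E s_N=2q$ and $X$ is integer valued, we get
\begin{align}\label{eq_sk}
|s_k-2q|\leq\E|k-N|\leq|k-n|+\min(q,\sqrt q).
\end{align}
In particular $0<\gamma\leq(3q+|X|)/s\leq4$. If $N(x)=k$, $x_i=1$ and $y=x-e_i$, then $|s(x)-s(y)|\leq1$ and thus
\begin{align*}
|\gamma(y)-\gamma(x)|=\frac{\big|\gamma(y)\,(s(x)-s(y))+s_{k-1}-s_k\big|}{s(x)}\leq\frac5{s(x)} .
\end{align*}
From $u=(s-X)/2$ and $w=(s+X)/2$ we get $\gamma u-u_N=w_N-\gamma w=(1-\gamma)X/2$. So at a point $x$ with $N(x)=k$,
\begin{align*}
U_+^*(g_N\gamma)+u_kg_k-w_kg_{k-1}=g_{k-1}\sum_{i:x_i=1}(1-p_i)\big(\gamma(x-e_i)-\gamma(x)\big)-\frac{g_{k-1}+g_k}2\,(1-\gamma)X .
\end{align*}
The sum is at most $5w/s\leq5$ in absolute value, and by \eqref{eq_s} and \eqref{eq_sk}
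\begin{align*}
|(1-\gamma)X|=\frac{|s-s_N|\,|X|}{s}\leq\frac{(|Y|+|X|+\sqrt q)\,|X|}s\leq\frac{4X^2+Y^2}{2s}+\frac12 .
\end{align*}
Therefore, for our sequence $g$ and indeed for any other,
\begin{align}\label{eq_error}
\big|U_+^*(g_N\gamma)+u_Ng_N-w_Ng_{N-1}\big|\leq\tfrac12\|g\|_\infty\,\Xi .
\end{align}
We insert \eqref{eq_error} into \eqref{eq_stein}, apply \eqref{eq_adjoint} with $\chi=g_N\gamma$ and finish with \eqref{eq_g} and $\gamma\leq4$.
\end{proof}

For the next two lemmas let $W$ be finite dimensional and let $\varphi$ be even and convex with $\varphi(0)=0$. Given a function $F$ from a finite set to $W$, we choose for every $x$ a subgradient $\ell_x$ of $\varphi$ at $F(x)$ and put
\begin{align*}
\psi(x)=\varphi(F(x))\qquad\mbox{and}\qquad\omega(x)=\ell_x(F(x)).
\end{align*}
Evaluating the subgradient inequality $\varphi(z)\geq\psi(x)+\ell_x(z-F(x))$ at $z=0$ and $z=\pm F(y)$ gives
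\begin{align}\label{eq_subgrad}
0\leq\psi\leq\omega\qquad\mbox{and}\qquad|\ell_x(F(y))|\leq\psi(y)-\psi(x)+\omega(x).
\end{align}
The second lemma uses Markov's inequality for the derivative of a polynomial. For $L^r$ norms and the noise semigroup on the cube this is a known device, see \cite{ei20}.

\begin{lemma}\label{lem_markov}
Let $F$ be defined on a finite probability space and let $T_t$, $t\in[0,1]$, be Markov operators on it such that $\E[T_tG]\leq\kappa\,\E G$ for all $G\geq0$. Assume that $t\mapsto T_tF(x)$ is a polynomial of degree at most $d$ for every $x$, and denote its derivative at $0$ by $\dot TF(x)$. Then
\begin{align*}
\E\big|\ell_x(\dot TF(x))\big|\leq2\kappa d^2\,\E\omega .
\end{align*}
\end{lemma}

\begin{proof}
Markov's inequality says that $|h'(0)|\leq2d^2\max_{[0,1]}|h|$ for real polynomials $h$ of degree at most $d$. By the theorems of Hahn--Banach and Riesz there is a signed measure $\nu$ on $[0,1]$ of total variation at most $2d^2$ with $h'(0)=\int h\,\mathrm d\nu$ for all such $h$. Taking $h(t)=\ell_x(T_tF(x))$ and using \eqref{eq_subgrad} we get
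\begin{align*}
\big|\ell_x(\dot TF(x))\big|\leq\int\big(T_t\psi(x)-\psi(x)+\omega(x)\big)\,\mathrm d|\nu|(t).
\end{align*}
Since necessarily $\kappa\geq1$, the integrand has expectation at most $(\kappa-1)\E\psi+\E\omega\leq\kappa\,\E\omega$.
\end{proof}

The third lemma says that $\psi$ cannot sit far out in the tail of a linear statistic. To prove it we group pairs of samples by their intersection and symmetric difference, as in \cite{rs22}. Let $\delta'$ be an independent copy of $\delta$ and set
\begin{align*}
B=\{i:\delta_i\neq\delta_i'\},\qquad m=|B|,\qquad\sigma=(\delta_i-\delta'_i)_{i\in B}.
\end{align*}
We will use two properties of this construction.
\begin{itemize}
\item[(P1)] Given $\delta+\delta'$, the set $B$ and the entries of $\delta$ outside $B$ are fixed, $\sigma$ is uniform on $\{-1,1\}^B$, and $\delta_i=(1+\sigma_i)/2$ on $B$. So a function of degree at most $d$ in $\delta$ has degree at most $d$ in $\sigma$.
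\item[(P2)] Given $\delta$, the events $\{i\in B\}$ are independent with probabilities $|\xi_i|$. In particular $\E[m\mid\delta]=s$.
\end{itemize}

\begin{lemma}\label{lem_tail}
Let $F:\{0,1\}^K\to W$ have degree at most $d$ and let $Z_c=\sum_ic_i\xi_i$ with $c\in[-1,1]^K$. Then
\begin{align*}
\E[\psi\,Z_c^2/s]\leq36\,d^2\,\E\omega\qquad\mbox{and, if }W=\R,\qquad\E[F^2Z_c^2/s]\leq6d\,\E F^2 .
\end{align*}
\end{lemma}

\begin{proof}
Let $Z=\sum_{i\in B}c_i\sigma_i$. Then $Z_c=\E[Z\mid\delta]$, so (P2) and the Cauchy--Schwarz inequality give $Z_c^2/s\leq\E[Z^2/m\mid\delta]$, with $0/0=0$. By (P1) it therefore suffices to show that for $m\geq1$, $\sigma$ uniform on $\{-1,1\}^m$ and $F$ of degree at most $d$ in $\sigma$,
\begin{align}\label{eq_cube}
\E[\psi Z^2]\leq36\,d^2m\,\E\omega\qquad\mbox{resp.}\qquad\E[F^2Z^2]\leq6dm\,\E F^2 .
\end{align}
The left hand sides are convex in $c$, so we may assume $c_i=\pm1$, and after changing signs of the variables that $Z=\sum_i\sigma_i$.

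Let $j$ be the number of positive entries of $\sigma$, so that $Z=2j-m$, and put $j_0=\lfloor m/2\rfloor$ and $\beta_j=2^{-m}\binom mj$. We define $T_t$ by the following random step. If $j\leq j_0$, do nothing. If $j=j_0+k$ with $k\geq1$, select $k$ of the $j$ positive entries uniformly at random and flip each selected entry independently with probability $t/2$. Then $T_tF(\sigma)$ is a polynomial of degree at most $d$ in $t$.

Applied to a uniform $\sigma$, the step produces an exchangeable law. The levels below $j_0$ keep their mass. Since $\beta_j$ is non-increasing for $j\geq j_0$, the mass of level $j_0+y$ with $y\geq0$ is, for $\lambda=1-t/2$,
\begin{align*}
\sum_{k\geq y}\beta_{j_0+k}\binom ky\lambda^y(1-\lambda)^{k-y}\leq\frac{\beta_{j_0+y}}\lambda\leq2\beta_{j_0+y}.
\end{align*}
So Lemma~\ref{lem_markov} applies with $\kappa=2$. For any $G$, the derivative $\dot TG(\sigma)$ is a combination of increments $G(\sigma')-G(\sigma)$ with non-negative coefficients that do not depend on $G$. Hence $\dot T\psi(\sigma)\geq\ell_\sigma(\dot TF(\sigma))$. Writing $\psi_j$ for the average of $\psi$ over level $j$ and summing by parts, we obtain
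\begin{align*}
8d^2\,\E\omega\geq-2\,\E[\dot T\psi]&=\sum_{j>j_0}\beta_j\,(j-j_0)(\psi_j-\psi_{j-1})\\
&=\sum_{j\geq j_0}\beta_j\psi_j\Big(\frac{(j-j_0+1)(2j-m+1)}{j+1}-1\Big),
\end{align*}
where we used $\beta_{j+1}/\beta_j=(m-j)/(j+1)$. In the last sum $Z=2j-m\geq-1$. The fraction vanishes for $Z=-1$, and for $Z\geq0$ it is at least $(Z+2)(Z+1)/(m+Z+2)\geq Z^2/(2m)$. Thus
\begin{align*}
\E[\psi Z^2\indi_{Z>0}]\leq2m\,(8d^2\,\E\omega+\E\psi)\leq18\,d^2m\,\E\omega .
\end{align*}
Replacing $\sigma$ by $-\sigma$ gives the same bound for $Z<0$, which proves the first inequality in \eqref{eq_cube}.

For the second write $F=\sum_L\hat F_L\prod_{i\in L}\sigma_i$. The coefficient of $ZF$ at $L$ is $\sum_{i\in L}\hat F_{L\setminus\{i\}}+\sum_{i\notin L}\hat F_{L\cup\{i\}}$. By Cauchy--Schwarz the squares of the first sums add up to at most $(d+1)m\,\E F^2$ and those of the second sums to at most $md\,\E F^2$. Finally $(\sqrt{d+1}+\sqrt d)^2\leq6d$.
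\end{proof}

We can now put the three lemmas together.

\begin{proof}[Proof of Theorem~\ref{th_main}]
\textbf{(a)} We may subtract $\varphi(0)$ from $\varphi$ and restrict $W$ to the span of all coefficients involved. We first derive a bound for an arbitrary $F$ of degree at most $d$. Since $p_i(1-x_i)=v_i-p_i\xi_i$ and $(1-p_i)x_i=v_i+(1-p_i)\xi_i$, we have
\begin{align}\label{eq_UF}
U_+F=QF-\sum_ip_i\,\xi_i\partial_iF\qquad\mbox{and}\qquad U_-F=-QF-\sum_i(1-p_i)\,\xi_i\partial_iF .
\end{align}
For $c\in[0,1]^K$ let $T_t$ replace each coordinate $x_i$, independently with probability $tc_i$, by a fresh copy of $\delta_i$. This preserves $\P$, and $T_t\xi_L=\xi_L\prod_{i\in L}(1-tc_i)$. So Lemma~\ref{lem_markov} applies with $\kappa=1$ and $\dot TF=-\sum_ic_i\xi_i\partial_iF$. Setting $R_\pm(x)=|\ell_x(U_\pm F(x))|$ and $\rho=\E|\ell_\delta(QF(\delta))|$, we conclude from \eqref{eq_UF} that
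\begin{align*}
\E R_\pm\leq2d^2\,\E\omega+\rho .
\end{align*}
Convexity only gives the one-sided bounds $U_\pm\psi\geq-R_\pm$. They are enough, because $\E[U_+\psi]=\sum_iv_i\,\E[\partial_i\psi]=-\E[U_-\psi]$ and therefore
\begin{align}\label{eq_onesided}
\E|U_+\psi|\leq\E[U_+\psi]+2\,\E R_+\leq\E R_-+2\,\E R_+ .
\end{align}
Lemma~\ref{lem_tail}, applied to $X$ and $Y$, yields $\E[\psi\,\Xi]\leq(11+180d^2)\,\E\omega$. So by Lemma~\ref{lem_scalar}
\begin{align}\label{eq_general}
|\E_n\varphi(F)-\E\varphi(F)|\leq\frac{8\,(6d^2\,\E\omega+3\rho)+191\,d^2\,\E\omega}{\sqrt q}\leq\eps\,\E\omega+\frac{24\rho}{\sqrt q}.
\end{align}
Since $F=\tF$ almost surely under $\P_n$, we assume for the rest of the proof that $F=\tF$ is harmonic. Then $\rho=0$, and the claim follows from the subgradient inequality $\eps\,\omega\leq\varphi((1+\eps)F)-\varphi(F)$. \hfill\textbf{(a)}\checkmark

\medskip\noindent
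\textbf{(b)} Testing against a fixed vector reduces the claim to $W=\R$. We take $\varphi(z)=z^2$, so that $\psi=F^2$ and $\ell_x(z)=2F(x)z$. For $c\in[0,1]^K$ the operator $\sum_ic_i\xi_i\partial_i$ multiplies $\xi_L$ by $\sum_{i\in L}c_i$, which lies in $[0,d]$ for $|L|\leq d$. By \eqref{eq_UF} and orthogonality we get $\E(U_\pm F)^2\leq d^2\,\E F^2$ and hence $\E R_\pm\leq2d\,\E F^2$. Now \eqref{eq_onesided} gives $\E|U_+\psi|\leq6d\,\E F^2$, and Lemma~\ref{lem_tail} gives $\E[F^2\,\Xi]\leq41d\,\E F^2$. So by Lemma~\ref{lem_scalar} we have $|\E_nF^2-\E F^2|\leq89\eta\,\E F^2$. \hfill\textbf{(b)}\checkmark

\medskip\noindent
\textbf{(c)} For constant $F$ there is nothing to show, so by shifting and scaling we may assume $\E F=0$ and $\E F^2=1$. For $h>0$ let $f_h(t)$ be the average of $f$ over $[t-h,t+h]$. Then $|f-f_h|\leq h/2$ and $|f_h'|\leq1$, and $f_h'$ is Lipschitz with constant $1/h$. For $\psi=f_h(F)-f_h(0)$, Taylor's formula gives
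\begin{align*}
\E|U_+\psi|\leq\E|U_+F|+\frac1{2h}\sum_iv_i\,\E(\partial_iF)^2\leq d+\frac d{2h},
\end{align*}
because $\sum_iv_i\,\E(\partial_iF)^2=\sum_L|L|\,a_L^2\,\E\xi_L^2\leq d$. Moreover $|\psi|\leq|F|$, and $\E\,\Xi\leq16$ since $s\geq q$. So Cauchy--Schwarz gives $\E[|\psi|\,\Xi]\leq(16\cdot41d)^{1/2}\leq26d$. By Lemma~\ref{lem_scalar}
\begin{align*}
|\E_nf(F)-\E f(F)|\leq h+\eta\,(34+4/h),
\end{align*}
and we choose $h=2\sqrt\eta$. \hfill\textbf{(c)}\checkmark
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_norm}]
For $\varphi=\|\cdot\|^r$ we can take $\ell_x$ to be $r\|F(x)\|^{r-1}$ times a norming functional of $F(x)$. Then $\omega=r\|F\|^r$ and $\rho\leq r\,\E[\|F\|^{r-1}\|QF\|]$, so \eqref{eq_moments} follows from \eqref{eq_general}. For $t\geq0$ the function $\varphi_t(z)=\max(\|z\|-t,0)$ is even, convex and $1$-Lipschitz, so \eqref{main_a} gives $|\E_n\varphi_t(F)-\E\varphi_t(\tF)|\leq\eps\,\E\|\tF\|$. The tail bounds follow by using
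\begin{align*}
\indi_{\|z\|>t+h}\leq\frac{\varphi_t(z)-\varphi_{t+h}(z)}h\leq\indi_{\|z\|>t}
\end{align*}
once at $t$ and once at $t-h$.
\end{proof}

The last proof combines the same pairing of samples with an uncertainty principle on the cube.

\begin{proof}[Proof of Theorem~\ref{th_psd}]
Testing against a fixed vector, we may assume that $F$ is real and non-negative. We first show that for $\sigma$ uniform on $\{-1,1\}^m$, $Z=\sum_i\sigma_i$ and any $G\geq0$ of degree at most $d$ in $\sigma$, the numbers $\alpha_j=\E[G\,\indi_{Z=2j-m}]$, $j\in\mathbb Z$, satisfy
\begin{align}\label{eq_uncertainty}
\|\alpha\|_\infty^2\leq\frac{8d+5}{m+1}\,\|\alpha\|_1^2=\frac{8d+5}{m+1}\,(\E G)^2 .
\end{align}
This is trivial for $m\leq8d+4$, so let $m>8d+4$. With $G=\sum_L\hat G_L\prod_{i\in L}\sigma_i$ consider
\begin{align*}
A(\theta)=\sum_j\alpha_j\,e^{\mathrm i(2j-m)\theta}=\E[Ge^{\mathrm i\theta Z}]=\sum_{|L|\leq d}\hat G_L\,(\mathrm i\sin\theta)^{|L|}(\cos\theta)^{m-|L|}.
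\end{align*}
Let $f$ be the real or the imaginary part of $A$. In $f$ all $|L|$ have the same parity. So $f$ is $\cos^\lambda\theta$ times a polynomial in $\sin\theta$ of degree at most $m-\lambda$, where $\lambda\in\{m-d,m-d+1\}$. Hence $f$ is a linear combination of the functions $f_k=\cos^\lambda\theta\cdot C_k^{(\lambda)}(\sin\theta)$ with $k\leq m-\lambda$, where $C_k^{(\lambda)}$ are the Gegenbauer polynomials. By \cite[Section~4.7]{sz75} the $f_k$ are orthogonal on $(-\pi/2,\pi/2)$ and satisfy
\begin{align*}
-f_k''+\lambda(\lambda-1)\frac{f_k}{\cos^2\theta}=(k+\lambda)^2f_k .
\end{align*}
Integrating over this interval, where the boundary terms vanish since $\lambda\geq2$, we obtain
\begin{align*}
\int(f')^2+\lambda(\lambda-1)\int\frac{f^2}{\cos^2\theta}\leq m^2\int f^2 .
\end{align*}
We drop the first term and use $(\int f^2)^2\leq\int f^2\cos^2\theta\cdot\int f^2\cos^{-2}\theta$ to get
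\begin{align*}
\int f^2\cos^2\theta\geq\frac{\lambda(\lambda-1)}{m^2}\int f^2\geq\Big(1-\frac{2d+1}m\Big)\int f^2 .
\end{align*}
Adding the real and imaginary parts gives $\int|A|^2\sin^2\theta\leq\frac{2d+1}m\int|A|^2$. By Parseval's identity this means $\sum_j(\alpha_{j+1}-\alpha_j)^2\leq\frac{8d+4}m\|\alpha\|_2^2$. Since $\alpha$ is finitely supported,
\begin{align*}
\|\alpha\|_\infty^2\leq\frac12\sum_j|\alpha_{j+1}^2-\alpha_j^2|\leq\sqrt{\frac{8d+4}m}\,\|\alpha\|_2^2\leq\sqrt{\frac{8d+5}{m+1}}\,\|\alpha\|_\infty\|\alpha\|_1 ,
\end{align*}
which proves \eqref{eq_uncertainty}.

Given $\delta+\delta'$, the event $\{N=n\}$ prescribes the value of $\sum_{i\in B}\sigma_i$. So (P1) and \eqref{eq_uncertainty} yield $\E[F\indi_{N=n}]\leq\sqrt{8d+5}\cdot\E[F\,(m+1)^{-1/2}]$. By (P2) we have
\begin{align*}
\E\Big[\frac1{m+1}\,\Big|\,\delta\Big]=\int_0^1\prod_i(1-t|\xi_i|)\,\mathrm dt\leq\int_0^1e^{-ts}\,\mathrm dt\leq\frac1q ,
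\end{align*}
so Jensen's inequality and the trivial bound give $\E[F\indi_{N=n}]\leq\min\big(1,\frac{8d+5}q\big)^{1/2}\,\E F$.

It remains to divide by $b_n=\P(N=n)$. Adding to $N$ an independent uniform variable on $[0,1]$ gives a variable with variance $q+1/12$, whose density is bounded by $b_n$ because $n$ is a mode. Among all densities bounded by $b_n$ the uniform one on an interval has the smallest variance, $1/(12b_n^2)$. Thus $b_n^{-2}\leq1+12q$, and the claim follows from
\begin{align*}
(1+12q)\min\Big(1,\frac{8d+5}q\Big)\leq1+12\min(q,8d+5)\leq100\,(d+1).
\end{align*}
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop_sharp}}\label{sec_sharp}
Below $c,C>0$ are absolute constants that may change from line to line.

\medskip\noindent
\textbf{(i)} Here $q=n/2$. Put $M=d+1$ and let $h$ be the polynomial of degree $d$ given by the Fej\'er kernel, $h(\sin^2\theta)=\sin^2(M\theta)/(M\sin\theta)^2$. Then $h(0)=1$, and we claim that
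\begin{align}\label{eq_fejer}
0\leq h(t)\leq(1+d^2t/3)^{-1}\qquad\mbox{for }t\in[0,1].
\end{align}
This follows once we know that $M^2\csc^2(M\theta)-\csc^2\theta\geq(M^2-1)/3$ for $0<\theta\leq\pi/2$. For $\theta\leq\pi/(2M)$ this holds because the Laurent series $\csc^2\theta=\theta^{-2}+\frac13+\ldots$ has non-negative coefficients. For larger $\theta$ the left hand side is at least $M^2-\csc^2(\pi/(2M))$, which is its value at $\pi/(2M)$.

Let $G$ be the multilinear polynomial on $\R^n$ that equals $h(j/n)$ at each point of $\{-1,1\}^n$ with $j$ negative entries. It has degree at most $d$. For every permutation $\tau$ of $[2n]$ set
\begin{align*}
F_\tau(x)=G\big(x_{\tau(1)}-x_{\tau(2)},\ldots,x_{\tau(2n-1)}-x_{\tau(2n)}\big),
\end{align*}
and let $F$ be the diagonal matrix with entries $F_\tau$. The two partial derivatives within each pair cancel, so $F$ is harmonic. By multilinearity, $F_\tau(x)$ is the expectation of $G$ after replacing every vanishing argument by an independent random sign. In particular $0\leq F_\tau\leq1$.

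If $N(x)=n$, some $\tau$ makes all arguments equal to $1$, so $\|F(x)\|=1$. If $|X(x)|=k$, then for every $\tau$ at least $k$ arguments vanish. So by \eqref{eq_fejer}
\begin{align}\label{eq_example}
\|F(x)\|\leq\E\Big[\Big(1+\frac{d^2J_k}{6q}\Big)^{-1}\Big],\qquad\mbox{where }J_k\sim\operatorname{Bin}(k,1/2).
\end{align}
Since $\E X^4\leq3q^2$, the Paley--Zygmund inequality gives $\P(X^2\geq q/2)\geq1/12$. On this event \eqref{eq_example} and $\P(J_k\geq k/2)\geq1/2$ imply $\|F\|\leq1-c\min(1,d^2/\sqrt q)$, and hence $\|F\|^r\leq1-c\min(1,rd^2/\sqrt q)$. As $\|F\|\leq1$ everywhere, the first claim follows. For $q\to\infty$ the central limit theorem and the law of large numbers show that $J_{|X|}/\sqrt q$ converges in distribution to a strictly positive variable. So \eqref{eq_example} gives $\E\|F\|\to0$ if $d^2/\sqrt q\to\infty$. \hfill\textbf{(i)}\checkmark

\medskip\noindent
\textbf{(ii)} This is the computation in \cite[Lemma~3.12]{fm19}. Here $q=3n/4$, and $F=\prod_{j=1}^d(x_{2j-1}-x_{2j})$ is harmonic. Since $F^2$ is the indicator that each of the $d$ pairs contains exactly one sampled index,
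\begin{align*}
\frac{\E_nF^2}{\E F^2}=\frac{\prod_{j<d}(1-\frac jn)(1-\frac j{3n})}{\prod_{j<2d}(1-\frac j{4n})}=\exp\Big(-\frac{d^2}{6n}+o(1)\Big)\longrightarrow e^{-\lambda^2/8}.
\end{align*}
\hfill\textbf{(ii)}\checkmark

\medskip\noindent
\textbf{(iii)} If $\min(d,q)<2$, take $F=1$. Otherwise let $k$ be the largest odd integer with $2k\leq\min(d,q)$ and set $R=4\,(\E X^{2k})^{1/(2k)}$. By Bernstein's inequality $R\leq C(\sqrt{kq}+k)\leq C\sqrt{kq}$. With the Chebyshev polynomial $\mathsf T_k$ define
\begin{align*}
F=\Big(\frac{\mathsf T_k(X/R)}{kX/R}\Big)^2 .
\end{align*}
Since $k$ is odd, this is a polynomial of degree $2k-2$ in $X$ which equals $1$ at $X=0$, so $\E_nF=1$. We have $|\mathsf T_k(t)|\leq\min(1,k|t|)$ for $|t|\leq1$ and $|\mathsf T_k(t)|\leq(2|t|)^k$ for $|t|\geq1$. By Fourier inversion $\P(X=j)\leq\frac1{2\pi}\int_{-\pi}^\pi e^{-2q\sin^2(\theta/2)}\,\mathrm d\theta\leq1/\sqrt q$ for all $j$. Therefore
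\begin{align*}
\E F\leq\frac1{\sqrt q}\sum_{j\in\mathbb Z}\min\Big(1,\frac{R^2}{k^2j^2}\Big)+\E\Big(\frac{2X}R\Big)^{2k}\leq\frac{1+4R/k}{\sqrt q}+4^{-k}\leq\frac C{\sqrt k},
\end{align*}
which completes the proof. \hfill\textbf{(iii)}\checkmark

\section{Sampford and determinantal sampling}\label{sec_other}
Sampford's design, \cite{sa67}, has density $w/w_n=u/u_n$ with respect to $\P_n$, and its first order inclusion probabilities are exactly $p$. For $q\geq1$, Theorem~\ref{th_main} and Corollary~\ref{cor_norm} hold for this design with $1/\sqrt q$ replaced by $3/\sqrt q$. Since the design enters their proofs only through Lemma~\ref{lem_scalar} and through its support, it suffices to extend that lemma.

Take $g_k=\indi_{k\geq n}$. We have $U_+^*g_N=wg_{N-1}-ug_N$ and $w-w_N=u-u_N$, so \eqref{eq_error} becomes
\begin{align*}
\big|U_+^*\big(g_N(\gamma-1)\big)-(u-u_n)\indi_{N=n}\big|\leq\Xi/2 .
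\end{align*}
By \eqref{eq_adjoint} and $|\gamma-1|\leq3$ we get $|\E[\psi\,(u-u_n)\indi_{N=n}]|\leq3\,\E|U_+\psi|+\frac12\E[|\psi|\,\Xi]$. Dividing by $b_nu_n=\E|X|/2\geq\sqrt q/4$ shows that the Sampford expectation of $\psi$ differs from $\E_n\psi$ by at most twice the bound of Lemma~\ref{lem_scalar}.

Theorem~\ref{th_psd} extends to a determinantal sample conditioned on its size. Let its marginal kernel be $\sum_ip_iz_iz_i^t$ with orthonormal $z_i$ and eigenvalues $p_i\in(0,1)$ summing to $n$. By \cite{hkpv06} it can be drawn by first drawing $\delta$ and then a determinantal sample with kernel $\sum_i\delta_iz_iz_i^t$, which has size $N$. Given $\delta$, the probability of including a set $L$ is a principal minor of order $|L|$ of this kernel, and so has degree at most $|L|$ in $\delta$. Hence the conditional expectation of a p.s.d.\ polynomial of degree at most $d$ is a p.s.d.\ polynomial of degree at most $d$ in $\delta$. By Theorem~\ref{th_psd}, conditioning on size $n$ increases its expectation by at most the factor $10\sqrt{d+1}$.

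\end{document}
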